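# Nondegeneracy of the frictionless pendulum with symmetric unimodal forcing, with applications to Hammerstein equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $h$ be $T$-periodic with mean zero. The constants $\tau$ for which $u''+a\sin u=h(t)+\tau$ has a $T$-periodic solution form an interval. The degeneracy problem asks whether this interval can be a single point. We prove that it contains a neighbourhood of zero whenever $a\neq0$ and $h$ is bounded, even about some instant, and monotone on the following half period. No parameter is assumed small. In particular, the classical equation $u''+a\sin u=B\sin\omega t$ is nondegenerate for all $a\ne0$, $B\in\mathbb R$ and $\omega>0$. The theorem is applied to obtain finiteness of the solution set, modulo $2\pi$, of the Neumann problem with bounded monotone forcing. It also shows that the associated periodic Hammerstein equation remains solvable under small friction and small changes of the forcing.

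**MSC:** 34C25; 34B15; 47H30; 47J25

**Keywords:** Forced pendulum; Degeneracy problem; Periodic solutions; Hammerstein equation; Monotone curvature

## 1 Introduction

Let $a\neq0$, and let $h$ be a bounded measurable $T$-periodic function with mean zero. The *solvability set* $\mathcal I(a,h)$ is the set of $\tau\in\mathbb R$ for which

$$u''+a\sin u=h(t)+\tau \tag{1.1}$$

has a $T$-periodic solution. Solutions belong to $W^{2,\infty}_{\rm loc}$, and periodicity means $u(t+T)=u(t)$. The equation is called *degenerate* if $\mathcal I(a,h)$ is a single point.

The pendulum is a standard example of a Hammerstein equation $u+KFu=0$. Chidume, Adamu and Nnakwe [4] use it, with an odd periodic force, to motivate their inertial algorithm. Their convergence theorem assumes that $F$ is monotone and that a solution exists. The pendulum nonlinearity is not monotone. Existence is also delicate once the symmetry of the force is disturbed: for a degenerate equation, an arbitrarily small constant bias destroys every $T$-periodic solution.

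Hamel [7] proved that $0\in\mathcal I(a,h)$ for the equation considered by Duffing,

$$u''+a\sin u=B\sin\omega t. \tag{1.2}$$

Following work of Castro [3], the general form of the solvability set was determined.

**Theorem 1.1** (Dancer [5], Mawhin and Willem [14]) *If $h$ is continuous and $T$-periodic with mean zero, then $\mathcal I(a,h)$ is a compact interval containing $0$.*

Deciding whether this interval can collapse is the *degeneracy problem*; see the surveys [12, 13]. Nondegeneracy is known for generic forcing [11, 14], and degeneracy has several characterizations by continua of periodic solutions [17, 18]. For the related questions of subharmonic solutions and stability, see [2, 16, 18].

A generic result does not decide any particular equation. To our knowledge, the problem has not previously been settled for all parameters even in the case (1.2). Two facts indicate the difficulty. The interval shrinks to a point as $B\to\infty$ [9]. Moreover, the first-order term of its length, as $a\to0$, vanishes at infinitely many amplitudes (see Section 5). For the equation without inertia, $u'+a\sin u=B\sin\omega t+\tau$, the interval does collapse at infinitely many amplitudes [10].

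Call $h$ *symmetric unimodal* if, for some $t_1$, the function $h(t_1+\cdot)$ is even and is monotone on $[0,T/2]$. In this paper, we prove that $0$ is an interior point of $\mathcal I(a,h)$ for every $a\neq0$ and every bounded symmetric unimodal $h$ with mean zero (Theorem 3.3). This settles the degeneracy problem for (1.2).

The proof has two parts. Degeneracy forces an exact integral identity along each member of a family of periodic solutions. Along one suitably chosen member, the linearized equation traces a plane curve whose curvature is monotone on each of two arcs. An inequality for such arcs then contradicts the identity.

The reduction to an ordered family of minimizers is standard [15, 18]. The use of its velocity field and a Riccati equation follows Hopf [8] and Bialy and Polterovich [1]. Our comparison of successive turns of a spiral is in the spirit of the Tait–Kneser theorem [6]. The main new ingredients are the inequality in Lemma 3.1 and the choice of solution in Lemma 3.2.

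## 2 Preliminaries

Replacing $u$ by $u+\pi$ changes the sign of $a$, so we assume $a>0$. Put $L=T/2$, and let $u(t,\xi)$ be the solution of

$$u''+a\sin u=h(t),\qquad u(0)=\xi,\quad u'(0)=0. \tag{2.1}$$

It is real analytic in $\xi$, and $u(t,\xi+2\pi)=u(t,\xi)+2\pi$. We shall consider the condition

$$u'(L,\xi)=0\quad\text{and}\quad u_\xi(t,\xi)>0\qquad\text{for all }\xi\in\mathbb R,\ t\in[0,L]. \tag{F}$$

**Lemma 2.1** *Let $h$ be bounded, measurable, even and $T$-periodic with mean zero. If $0$ is not an interior point of $\mathcal I(a,h)$, then $h$ is not almost everywhere zero and* (F) *holds.*

*Proof* On the space $H^1_T$ of $T$-periodic $H^1$ functions, set

$$\mathcal A_\tau(v)=\int_0^T\Big(\tfrac12v'^2+a\cos v+(h+\tau)v\Big)dt.$$

Fix $\xi$, and let $N=\{v\in H^1_T:\xi\le v(0)\le\xi+2\pi\}$. On $N$, these functionals are weakly lower semicontinuous and are coercive uniformly for $|\tau|\le1$.

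Choose $\tau_n\to0$ outside $\mathcal I(a,h)$. A minimizer $v_n$ of $\mathcal A_{\tau_n}$ on $N$ is not a critical point, so $v_n(0)\in\{\xi,\xi+2\pi\}$. A weak cluster point of $\{v_n\}$ minimizes $\mathcal A_0$ on $N$. It is a global minimizer, because $\mathcal A_0(v+2\pi)=\mathcal A_0(v)$. Thus, for every $\xi$, there is a global minimizer with $v(0)=\xi$. This excludes $h=0$, for which the minimizers are the constants in $\pi+2\pi\mathbb Z$.

If $v$ and $\tilde v$ are minimizers, then so are $\min(v,\tilde v)$ and $\max(v,\tilde v)$, since the sum of the two actions is unchanged. All minimizers are $C^1$ solutions. Hence two minimizers that meet are tangent there, and therefore coincide.

Applying this to $v(t)$ and $v(-t)$ shows that each minimizer is even, so $v'(0)=v'(L)=0$. The minimizers are therefore the functions $u(\cdot,\xi)$, and they are ordered by $\xi$. Finally, $u_\xi$ is a nonnegative, nontrivial solution of a homogeneous linear second-order equation, so it has no zero. □

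Under (F), define the velocity field $W$ by $W(t,u(t,\xi))=u'(t,\xi)$. The function $W(t,x)$ is smooth and $2\pi$-periodic in $x$, and it and its $x$-derivatives are Lipschitz in $t$. It satisfies

$$W_t+WW_x+a\sin x=h(t),\qquad W(0,\cdot)=W(L,\cdot)=0. \tag{2.2}$$

Integration in $x$ gives

$$\frac1{2\pi}\int_0^{2\pi}W(t,x)\,dx=G(t):=\int_0^th. \tag{2.3}$$

Along a fixed solution $u(\cdot,\xi)$, write

$$p=u',\qquad y=u_\xi,\qquad R=W_x,\qquad S=W_{xx},\qquad Q=W_{xxx}.$$

**Lemma 2.2** *Assume* (F). *Along every solution* (2.1), *we have*

$$y'=Ry,\qquad (y^3S)'=ay^3\sin u,\qquad R\le\sqrt a, \tag{2.4}$$

*and*

$$\int_0^Ly^4(S^2-R^2)\,dt=0. \tag{2.5}$$

*Proof* Differentiating $u'=W(t,u)$ in $\xi$ gives $y'=Ry$. Differentiating (2.2) once, twice and three times in $x$ gives

$$R'=-R^2-a\cos u,\qquad S'=-3RS+a\sin u,\qquad Q'=-4RQ-3S^2+a\cos u.$$

Since $R(0)=0$ and $R'\le a-R^2$, we obtain (2.4). Adding the first and third equations yields

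$$\big(y^4(Q+R)\big)'=-3y^4(S^2-R^2).$$

Both $Q$ and $R$ vanish at $0$ and $L$, which proves (2.5). □

We next describe the curves that occur in the proof.

**Definition 2.3** Let $m:(\xi,\infty)\to(0,\infty)$ be locally absolutely continuous and integrable near $\xi$. Suppose that $m'=-\mu$ almost everywhere, where $\mu\ge0$. Put

$$X(\theta)=\int_\xi^\theta m(r)\sin r\,dr,\qquad Y(\theta)=\int_\xi^\theta m(r)\cos r\,dr,\qquad V(\theta)=\int_\xi^\theta mY\,dr.$$

We call $(\xi,m)$ a *spiral* if the following conditions hold.

* (S1) For some $\theta_0>\xi$, we have $\mu=0$ on $[\theta_0,\infty)$ and $Y(\theta_0)=m_0\sin\theta_0$, where $m_0=m(\theta_0)$.
* (S2) $\mu(\theta_1)\ge\mu(\theta_2)$ whenever $\xi<\theta_1\le\theta_2$ and $\cos\theta_1=\cos\theta_2$.

Thus $m$ is the radius of curvature of the curve $(X,Y)$. By differentiation and (S1),

$$C(\theta):=Y(\theta)-m(\theta)\sin\theta=-\int_\theta^\infty\mu(r)\sin r\,dr. \tag{2.6}$$

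**Lemma 2.4** *Let $(\xi,m)$ be a spiral with $0\le\xi<\pi$. Then $\xi<\pi/2$, and the numbers*

$$H_1=Y(\pi/2),\qquad Y_1=Y(\pi),\qquad H_2=-Y(3\pi/2),\qquad Y_2=-Y(2\pi)$$

*satisfy $H_1>Y_1\ge0$ and $H_2>Y_2\ge0$. The function $Y$ is nonnegative on $[\xi,\pi]$ and has a unique zero $\xi^+$ in $[2\pi,5\pi/2)$. Moreover, $(\xi^+-2\pi,m(\cdot+2\pi))$ is a spiral.*

*Proof* For $k\ge1$, put $\beta_k=\int_{k\pi}^{(k+1)\pi}\mu(r)|\sin r|\,dr$. Reflection in $(k+1)\pi$ and (S2) give $\beta_k\ge\beta_{k+1}$. Also $\beta_k=0$ for large $k$. Hence (2.6) yields

$$(-1)^{k+1}Y(k\pi)=\beta_k-\beta_{k+1}+\beta_{k+2}-\cdots\ge0.$$

If $\xi\ge\pi/2$, the definition of $Y$ would give $Y(\pi)<0$. So $\xi<\pi/2$. The other assertions about $Y$ follow from its signs at $\pi,2\pi,3\pi$ and from $Y'=m\cos\theta$. Since $Y(\xi^+)=0$, restriction and translation preserve (S1) and (S2), after enlarging $\theta_0$ if necessary. □

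We now pair each point of the first turn with a point of its first half. For $\pi\le\theta\le3\pi/2$,

$$Y(2\pi-\theta)+Y(\theta)=2Y_1+\int_\pi^\theta\big(m(2\pi-r)-m(r)\big)|\cos r|\,dr\ge0. \tag{2.7}$$

In particular, $H_1\ge H_2$. Define $\theta^*\in[\xi,\pi]$ as follows.

* If $\xi\le\theta\le\pi$, let $\theta^*=\theta$.
* If $\pi\le\theta\le3\pi/2$, let $\theta^*=2\pi-\theta$.
* If $3\pi/2\le\theta\le2\pi$, let $\theta^*$ be the unique point of $[\xi,\pi/2]$ with

$$Y(\theta^*)=|Y(\theta)|+H_1-H_2. \tag{2.8}$$

**Lemma 2.5** *Let $(\xi,m)$ be a spiral with $0\le\xi<\pi$. Let $\theta>\xi$, and let $g$ be positive and nonincreasing on $V([\xi,\theta])$. Then $\int_\xi^\theta g(V)\,dX\ge0$. If $\theta\le2\pi$, then*

$$\int_\xi^\theta g(V)\,dX\ge g(V(\theta))\,X(\theta^*). \tag{2.9}$$

*Proof* Both $X$ and $V$ are nondecreasing on $[\xi,\pi]$, which proves (2.9) for $\theta\le\pi$.

On $[\pi,2\pi]$, the map $r\mapsto r^*$ is continuous and decreasing. It is $C^1$ except possibly at $3\pi/2$ and the endpoints. We claim that

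$$\sin r^*\ge|\sin r|,\qquad m(r^*)\Big|\frac{dr^*}{dr}\Big|\ge m(r),\qquad Y(r^*)\ge\max\{0,-Y(r)\}. \tag{2.10}$$

For $r<3\pi/2$, these follow from the monotonicity of $m$ and (2.7). For $r>3\pi/2$, the third follows from (2.8), which also gives

$$m(\pi)(1-\sin r^*)\le H_1-Y(r^*)=H_2+Y(r)\le m(\pi)(1-|\sin r|).$$

This proves the first inequality, and hence $\cos r^*\le\cos r$. Differentiating (2.8) gives $m(r^*)\cos r^*\,|dr^*/dr|=m(r)\cos r$, which proves the second.

By (2.10), $V(r)-V(r^*)$ is nondecreasing on $[\pi,2\pi]$. It vanishes at $\pi$, so $V(r)\ge V(r^*)$. For $\pi\le\theta\le2\pi$, a change of variables now gives

$$\int_\pi^\theta g(V)\,|dX|\le\int_{\theta^*}^{\pi}g(V)\,dX.$$

Consequently,

$$\int_\xi^\theta g(V)\,dX\ge\int_\xi^{\theta^*}g(V)\,dX\ge g(V(\theta^*))X(\theta^*)\ge g(V(\theta))X(\theta^*).$$

Finally, $dX\ge0$ on $[2\pi,\xi^+]$. Restarting at $\xi^+$ changes $V$ only by a constant, so nonnegativity for all $\theta$ follows by induction from Lemma 2.4. □

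## 3 Main results

The following strengthening of (S2) is required in Lemma 3.1.

* (S3) $\mu(\theta_1)\ge\mu(\theta_2)$ whenever $\xi<\theta_1\le\theta_2$ and $\cos\theta_1\le\cos\theta_2$.

**Lemma 3.1** *Let $(\xi,m)$ be a spiral satisfying* (S3), *with $0\le\xi<\pi$. Let $a>0$ and $\sigma\ge0$. Suppose that $y:[\xi,\theta_0]\to(0,\infty)$ satisfies*

$$y^2=y(\xi)^2-2aV,\qquad -\sqrt a\,Y\le y.$$

*Define*

$$Z(\theta)=\frac1{y(\theta)^2}\Big(\sigma+\int_\xi^\theta y^2\,dX\Big),\qquad P=yZY,\qquad \Lambda(\theta)=\int_\xi^\theta y(Z^2-Y^2)m\,dr.$$

*Then $\Lambda(\theta_0)+m_0P(\theta_0)>0$.*

*Proof* In this proof, primes denote derivatives in $\theta$. We write $s=|\sin\theta|$ and $c=|\cos\theta|$. Statements involving $y$ or $Z$ are restricted to $\theta\le\theta_0$.

Apply Lemma 2.5 with $g(V)=y(\xi)^2-2aV$. It gives

$$Z\ge0,\qquad\text{and}\qquad Z(\theta)\ge X(\theta^*)\quad\text{for }\theta\le2\pi. \tag{3.1}$$

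Since $yy'=-amY$, we also have

$$P'=ym\Big(Y\sin\theta+Z\cos\theta+\frac{aZY^2}{y^2}\Big)\ge ym(Y\sin\theta+Z\cos\theta). \tag{3.2}$$

*Step 1. The dimensions of the first turn.* Put $\hat\mu(r)=\mu(2\pi-r)$ for $0\le r\le\pi$. By (S3), $\hat\mu$ is nondecreasing, and $\mu\ge\hat\mu$ on $(\xi,\pi]$. Set

$$\gamma=\int_0^{\pi/2}\hat\mu\sin r\,dr,\qquad \delta=\int_{\pi/2}^{\pi}\hat\mu\sin r\,dr,\qquad D=H_1-Y_1,\qquad w=H_1+\gamma.$$

Then $\gamma\le\delta$, and (2.6) gives $Y_1+Y_2=\gamma+\delta$. Chebyshev's integral inequality for oppositely monotone functions gives

$$\int_{\pi/2}^{\pi}\hat\mu\,dr\ge\frac\pi2\delta\ge\frac32\delta.$$

Hence $\int_{\pi/2}^\pi\hat\mu(1-\sin r)\,dr\ge\delta/2$ and $m(\pi)\ge\int_0^\pi\hat\mu\,dr\ge\gamma+3\delta/2$. Integration by parts shows that

$$D=m(\pi)+\int_{\pi/2}^\pi\mu(1-\sin r)\,dr,\qquad H_2+Y_1=m(\pi)-\int_{\pi/2}^\pi\hat\mu(1-\sin r)\,dr.$$

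Thus $D\ge\gamma+2\delta$ and $H_1-H_2\ge\delta$. Since $\gamma\le\delta$, we conclude that

$$\gamma\le\frac D3,\qquad Y_1\le\frac{2D}3,\qquad H_1-H_2\ge\frac{Y_2}2,\qquad w\ge m(\pi). \tag{3.3}$$

*Step 2. Bounds on the first half turn.* Let $\xi<\theta\le\pi/2$. By (2.6) and the monotonicity of $\hat\mu$,

$$C(\theta)=Y_1-\int_\theta^\pi\mu\sin r\,dr\le\int_0^\theta\hat\mu\sin r\,dr\le\gamma(1-\cos\theta). \tag{3.4}$$

It follows that $(Y/\sin\theta)'=-C\cos\theta/\sin^2\theta\ge-\gamma\cos\theta$. Integrating from $\theta$ to $\pi/2$, and then using $dX=\tan\theta\,dY$, we obtain

$$Y\le w\sin\theta,\qquad X\ge\frac{Y^2}{2w}\qquad\text{on }[\xi,\pi/2]. \tag{3.5}$$

Let $\rho=\min\{H_1,m(\pi/2)\}$. On the same interval, $H_1-Y\ge\rho(1-\sin\theta)$. Integrating $dX=\tan\theta\,dY$ over $H_1-\rho\le Y\le H_1$ gives

$$X(\pi/2)\ge\rho\int_0^1\frac{x\,dx}{\sqrt{1-x^2}}=\rho.$$

We have $m(\pi/2)\ge D$ by monotonicity, and $m(\pi/2)\ge H_1-\gamma$ by (3.4). Therefore

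$$X(\pi/2)\ge\max\{D,H_1-\gamma\}.$$

On $[\pi/2,\pi]$, we have $dX/dc=dY/ds=m$. So $X$ is concave in $c$, and $Y$ is convex in $s$. As $m$ is nonincreasing,

$$X(\pi)-X(\pi/2)=\int_{\pi/2}^\pi m\sin r\,dr\ge\int_{\pi/2}^\pi m|\cos r|\,dr=D.$$

Hence $X\ge X(\pi/2)+Dc$ on this interval. Using $w=D+Y_1+\gamma$, we find

$$X\ge D(1+c),\qquad X-wc\ge D-2\gamma\ge\frac D3,\qquad Y\le Y_1+Ds\qquad\text{on }[\pi/2,\pi]. \tag{3.6}$$

*Step 3. A pointwise inequality.* By (3.2), $(\Lambda+wP)'\ge ym\Psi$, where

$$\Psi=Z(Z+w\cos\theta)-Y(Y-w\sin\theta).$$

We show that $\Psi\ge0$ for $\theta\le2\pi$.

On $(\xi,\pi/2]$, (3.1) and (3.5) give $\Psi\ge Z^2>0$.

On $[\pi/2,3\pi/2]$, (3.1), (3.6) and (3.3) give

$$Z(Z-wc)\ge\tfrac23D^2c\ge DY_1c^2.$$

It suffices there to prove that $Y(Y-w\sin\theta)\le DY_1c^2$. There are two cases.

* Suppose that $\theta\le\pi$ or $Y\le0$. By (3.6) and (2.7), $|Y|\le Y_1+Ds$. Thus $|Y|\le D(1+s)$ and $|Y|-ws\le Y_1(1-s)$. The required bound follows, since $Y(Y-w\sin\theta)=|Y|(|Y|-ws)$.
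* Suppose that $\theta>\pi$ and $Y>0$. On $[\pi,3\pi/2]$, the function $Y$ is convex in $s$, so $Y\le Y_1(1-s)$. Hence $Y+ws\le Y_1+\gamma+Ds\le D(1+s)$ by (3.3). Multiplication gives the required bound.

On $[3\pi/2,2\pi]$, the function $|Y|$ is convex in $s$, so $|Y|\le Y_2(1-s)+H_2s$. Since $H_2\le w$ and $1-s\le c$,

$$Y(Y-w\sin\theta)=|Y|(|Y|-ws)\le|Y|Y_2c.$$

On the other hand, (3.1), (3.5), (2.8) and (3.3) give

$$wZ\ge\tfrac12\big(|Y|+Y_2/2\big)^2\ge|Y|Y_2. \tag{3.7}$$

Thus $\Psi\ge0$ here too. Since $P(\xi)=0$, we have proved that

$$\Lambda(\theta)+wP(\theta)>0\qquad\text{for }\xi<\theta\le\min\{\theta_0,2\pi\}. \tag{3.8}$$

*Step 4. The case $\theta_0\le2\pi$.* If $\pi\le\theta_0\le2\pi$, then $P(\theta_0)\le0$ by (S1), while $m_0\le m(\pi)\le w$. The conclusion follows from (3.8).

Suppose that $\theta_0<\pi$. Then $\gamma=Y_1=0$ and $D=w$. Put $\nu=Y/\sin\theta$. By (2.6), (3.5) and (3.6),

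$$0\le\nu\le\min\{m,w\},\qquad \nu'=(m-\nu)\cot\theta,\qquad \nu(\theta_0)=m_0.$$

It follows from (3.2) that

$$(\Lambda+\nu P)'\ge ymZ\Big(Z+\nu\Big(2-\frac\nu m\Big)\cos\theta\Big).$$

The right side is positive for $\theta\le\pi/2$. It is also positive for $\theta>\pi/2$, where $Z\ge w(1+c)>2wc$. Since $\nu P\to0$ at $\xi$, integration proves the conclusion.

*Step 5. The case $\theta_0>2\pi$.* We have $Y\le0$ on $[2\pi,\xi^+]$, so (S1) forces $\theta_0>\xi^+$. Put $y_2=y(2\pi)$. By (3.8) and (3.7),

$$\Lambda(2\pi)>wy_2Z(2\pi)Y_2\ge y_2Y_2^3.$$

On $[2\pi,5\pi/2]$, the function $Y$ is concave in $s$, and $Y(5\pi/2)>0$. Hence $|Y|\le Y_2(1-s)\le Y_2\cos\theta$ on $[2\pi,\xi^+]$. This gives $|Y|m\,d\theta\le Y_2\,dY$, and so

$$\int_{2\pi}^{\xi^+}|Y|m\,d\theta\le Y_2^2,\qquad \int_{2\pi}^{\xi^+}Y^2m\,d\theta\le\tfrac12Y_2^3.$$

By hypothesis, $aY_2^2\le y_2^2$. Thus $y^2\le y_2^2+2aY_2^2\le3y_2^2$ on this interval. Therefore

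$$\Lambda(\xi^+)>\Big(1-\frac{\sqrt3}2\Big)y_2Y_2^3\ge0.$$

Now restart at $\xi^+$ and translate by $-2\pi$. All hypotheses are preserved, with $\sigma$ replaced by $y(\xi^+)^2Z(\xi^+)\ge0$ and $\theta_0$ by $\theta_0-2\pi$. Each turn removed makes a positive contribution to $\Lambda$. After finitely many turns, Step 4 applies. □

We now apply this inequality to a solution of least energy at a time when the forcing changes sign.

**Lemma 3.2** *Let $h$ be bounded and nonincreasing on $[0,L]$, with integral zero, and not almost everywhere zero. Assume* (F). *Choose $t_0\in(0,L)$ such that $h\ge0$ on $(0,t_0)$ and $h\le0$ on $(t_0,L)$. Put*

$$E(t,\xi)=\tfrac12u'(t,\xi)^2-a\cos u(t,\xi),$$

*and let $\xi$ minimize $E(t_0,\cdot)$. Along the corresponding solution, $p(t_0)>0$ and*

$$\int_0^{t_0}y^4(S^2-R^2)\,dt>\frac{y^4RS}{p}(t_0). \tag{3.9}$$

*Proof* Along any solution (2.1), we have $E'=hp$ and

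$$E_\xi=py'+ay\sin u,\qquad (E_\xi)'=hy'.$$

Set $\lambda=hy-E_\xi$. Then $d\lambda=y\,dh$ in the Stieltjes sense, so $\lambda$ is nonincreasing. Also $(p/y)'=\lambda/y^2$ almost everywhere. Thus $p/y$ is concave in the variable $\int_0^ty^{-2}$, and it vanishes at both ends. It is not identically zero, since $h$ is not constant on $(0,L)$. Hence $p>0$ on $(0,L)$ along every solution, that is, $W>0$ for $0<t<L$.

For the chosen solution, $E_\xi(t_0)=0$. Therefore $\lambda\ge\lambda(t_0-)\ge0$ on $(0,t_0)$. Use $\theta=u(t)$ as the independent variable, and set

$$\theta_0=u(t_0),\qquad m=\frac yp,\qquad \mu=\frac{\lambda}{p^3}=\frac{\lambda}{(2E+2a\cos\theta)^{3/2}}.$$

Then $dm/d\theta=-\mu$ almost everywhere. Extend $m$ as a constant, and $\mu$ by zero, to $[\theta_0,\infty)$. Condition (S3) holds, because on $(0,t_0)$ the function $\lambda$ is nonnegative and nonincreasing, while $E$ is nondecreasing.

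Since $m\,d\theta=y\,dt$, the function $m$ is integrable near $\xi$. From $y''=-ay\cos u$, $y(0)=1$ and $y'(0)=0$, we obtain

$$\frac{dy}{dt}=-aY,\qquad y^2=1-2aV. \tag{3.10}$$

In particular, $E_\xi=-ap(Y-m\sin\theta)$, so (S1) holds. Thus $(\xi,m)$ is a spiral. We may assume that $0\le\xi<2\pi$.

*We claim that $\xi<\pi$.* Suppose otherwise. Then $(\xi-\pi,m(\cdot+\pi))$ satisfies (S1) and (S2), and its function $V$ is $\widetilde V=-V(\cdot+\pi)$.

For this argument only, continue the chosen solution past $t_0$ by $u''+a\sin u=0$, and put $y=m_0p$ there. As long as $p>0$, the relations (3.10) and $m\,d\theta=y\,dt$ remain valid. Now $1/y=(1+2a\widetilde V)^{-1/2}$ is a positive decreasing function of $\widetilde V$. Lemma 2.5 therefore gives, for $t\ge t_0$,

$$p(t)-G(t_0)=a\int_\xi^{u(t)}\frac{m}{y}\sin(\theta-\pi)\,d\theta\ge0.$$

Since $G(t_0)>0$, the velocity never vanishes, and the continued solution passes through every angle modulo $2\pi$. Its constant energy $E_0=E(t_0,\xi)$ consequently satisfies $2E_0-2a\ge G(t_0)^2$. By the minimality of $E_0$,

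$$W(t_0,x)^2\ge2E_0+2a\cos x>G(t_0)^2\qquad\text{whenever }\cos x\ne-1.$$

As $W(t_0,\cdot)>0$, this contradicts (2.3). The claim is proved.

By (2.4) and (3.10), $-\sqrt a\,Y\le y$. We can thus apply Lemma 3.1 with $\sigma=0$. The same formulas give $yR=-aY$ and $yS=aZ$. Hence

$$a^2\Lambda(\theta_0)=\int_0^{t_0}y^4(S^2-R^2)\,dt,\qquad a^2m_0P(\theta_0)=-\frac{y^4RS}{p}(t_0),$$

and (3.9) follows. □

**Theorem 3.3** *Let $a\ne0$ and $T>0$. Let $h$ be bounded, $T$-periodic and symmetric unimodal, with mean zero. Then there exists $\tau_0>0$ such that*

$$u''+a\sin u=h(t)+\tau$$

*has a $T$-periodic solution for every $|\tau|\le\tau_0$. In particular, the equation is not degenerate.*

*Proof* We may translate time and use the substitutions $u\mapsto u+\pi$ and $u\mapsto-u$. So assume that $a>0$ and that $h$ is even and nonincreasing on $[0,L]$.

Suppose that the conclusion fails. By Lemma 2.1, the hypotheses of Lemma 3.2 hold. Choose $t_0$ and the solution as in that lemma, so that (3.9) holds.

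Now reverse the family by setting

$$\bar u(t)=-u(L-t),\qquad \bar h(t)=-h(L-t).$$

The forcing $\bar h$ is nonincreasing and has integral zero. The reversed solutions start from rest and satisfy (F). Their velocity field is $\bar W(t,x)=W(L-t,-x)$. At corresponding points,

$$\bar p=p,\qquad \bar E=E,\qquad \bar R=-R,\qquad \bar S=S,\qquad \bar y=y/y(L).$$

The reversal of the chosen solution minimizes $\bar E$ at time $L-t_0$. Lemma 3.2, applied to it and multiplied by $y(L)^4$, gives

$$\int_{t_0}^Ly^4(S^2-R^2)\,dt>-\frac{y^4RS}{p}(t_0).$$

Adding this to (3.9), we obtain $\int_0^Ly^4(S^2-R^2)\,dt>0$. This contradicts (2.5). □

## 4 Applications

### 4.1 Application to finiteness of the solution set

**Theorem 4.1** *Let $a\ne0$, and let $h$ be any bounded monotone function on $[0,L]$. Then the problem*

$$u''+a\sin u=h(t),\qquad u'(0)=u'(L)=0,$$

*has only finitely many solutions modulo $2\pi$.*

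*Proof* Otherwise, the analytic $2\pi$-periodic function $\xi\mapsto u'(L,\xi)$ vanishes identically. Since

$$\frac d{dt}\int_0^{2\pi}u'u_\xi\,d\xi=2\pi h(t),$$

the mean of $h$ is then zero. Extend $h$ to be even and $2L$-periodic. Every $u(\cdot,\xi)$ is now $2L$-periodic.

By Theorem 3.3, equation (1.1) has a $2L$-periodic solution $v$ for some $\tau>0$. The function $\xi\mapsto\min_t\big(u(t,\xi)-v(t)\big)$ is continuous and tends to $\pm\infty$ as $\xi\to\pm\infty$. Choose $\xi$ at which it vanishes. The difference $u(\cdot,\xi)-v$ is $C^2$, and its second derivative at a point of minimum is $-\tau<0$. This is impossible. □

For $|a|<(2\pi/T)^2$, we recall the usual Lyapunov–Schmidt reduction (see [3, 13]). Write $\langle\cdot\rangle$ for the mean over a period. By Wirtinger's inequality and the contraction principle, for each $\eta\in\mathbb R$ there is a unique $T$-periodic $v_\eta$ with

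$$v_\eta''+a\sin v_\eta=h+a\langle\sin v_\eta\rangle,\qquad \langle v_\eta\rangle=\eta.$$

The function $\Phi(\eta)=a\langle\sin v_\eta\rangle$ is $2\pi$-periodic, and it is analytic by the implicit function theorem. The $T$-periodic solutions of (1.1) correspond to the roots of $\Phi(\eta)=\tau$.

**Corollary 4.2** *Under the hypotheses of Theorem 3.3, suppose also that $|a|<(2\pi/T)^2$. Then, for each $\tau$, equation* (1.1) *has only finitely many $T$-periodic solutions modulo $2\pi$.*

*Proof* The range of $\Phi$ is $\mathcal I(a,h)$. By Theorem 3.3, the analytic periodic function $\Phi$ is not constant. □

### 4.2 Application to Hammerstein integral equations

Let $a>0$ and $b\in\mathbb R$. Let $e$ be bounded, measurable and $T$-periodic, with no condition on its symmetry or mean. Consider the $T$-periodic problem

$$u''+bu'+a\sin u=h(t)+e(t). \tag{4.1}$$

Let $K$ be the inverse of $v\mapsto-v''-bv'+av$ with periodic boundary conditions. It is an integral operator with a positive continuous kernel. Setting

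$$Fu=h+e-au-a\sin u,$$

we can write (4.1) as $u+KFu=0$ in the space $C_T$ of continuous $T$-periodic functions.

**Theorem 4.3** *Let $a>0$, and let $h$ be as in Theorem 3.3. There exists $\varepsilon>0$ such that the following hold whenever $|b|\le\varepsilon$ and $\|e\|_\infty\le\varepsilon$.*

(i) *The equation $u+KFu=0$ has a solution.*

(ii) *For every $u_0\in C_T$, the sequence defined by $u_{n+1}=-KFu_n$ is relatively compact in $C_T$.*

(iii) *If $b=0$, the distance in $C_T$ from $u_n$ to the solution set tends to zero.*

*Proof* We use the method of lower and upper solutions. By Theorem 3.3, there are $T$-periodic solutions $v_\pm$ of (1.1) with $\tau=\pm\tau_0$. Choose $\varepsilon$ so that $\varepsilon(1+\|v_\pm'\|_\infty)\le\tau_0$.

The map $\Theta=-KF$ is continuous, compact and order preserving. Moreover,

$$v_\pm-\Theta v_\pm=K(e\mp\tau_0-bv_\pm').$$

Hence $v_+\le\Theta v_+$ and $\Theta v_-\le v_-$. After adding multiples of $2\pi$ to $v_\pm$, we may assume that $v_+\le u_0\le v_-$. Then $\Theta$ maps the order interval $[v_+,v_-]$ into a relatively compact subset of itself. This proves (ii), and Schauder's theorem gives (i).

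Let $b=0$. Equip $H^1_T$ with the norm $\|v\|_a^2=\int_0^T(v'^2+av^2)\,dt$, and let $\mathcal A$ be the action with forcing $h+e$. Its gradient is $v-\Theta v$, and its second derivative in a direction $z$ is at most $\|z\|_a^2$. Thus, for $n\ge1$,

$$\mathcal A(u_{n+1})\le\mathcal A(u_n)-\tfrac12\|u_{n+1}-u_n\|_a^2.$$

The iterates are uniformly bounded, so $\mathcal A(u_n)$ is bounded below. It follows that $\Theta u_n-u_n\to0$ uniformly. Every cluster point is therefore a solution, and (iii) follows from (ii). □

## 5 Illustration

*Example 1* (Sinusoidal forcing) The function $B\sin\omega t$ is even about $\pi/(2\omega)$ and monotone on the next half period. Theorem 3.3 therefore applies to (1.2) for all $a\ne0$, $B\in\mathbb R$ and $\omega>0$.

To compare this with perturbation theory, take $h=B\cos t$ and small $a$. Let $f_k(\eta)$ be the Fourier coefficients of $\sin(\eta-B\cos t)$. Then

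$$v_\eta(t)=\eta-B\cos t+a\sum_{k\neq0}\frac{f_k(\eta)}{k^2}e^{ikt}+O(a^2).$$

In terms of Bessel functions, $|f_k|^2$ equals $J_k(B)^2\sin^2\eta$ for even $k$ and $J_k(B)^2\cos^2\eta$ for odd $k$. Hence

$$\Phi(\eta)=aJ_0(B)\sin\eta+a^2\Big(\sum_{k\ge1}\frac{(-1)^kJ_k(B)^2}{k^2}\Big)\sin2\eta+O(a^3).$$

The first term disappears at every zero of $J_0$. Theorem 3.3 covers these amplitudes,ts without any restriction on the size of $a$.

*Example 2* (Nonsmooth forcing) The theorem also applies to symmetric triangular waves and to rectangular pulse trains of any height and width, once the mean is subtracted.

## 6 Conclusions

The frictionless pendulum is nondegenerate for every bounded symmetric unimodal forcing, and hence for every sinusoidal forcing. For this class, solvability of the periodic Hammerstein equation survives small changes of the force and the addition of small friction.

The proof uses evenness to bring all minimizers to rest at the same instants. It uses monotonicity on a half period to obtain monotone curvature. We make no claim for arbitrary periodic forcing or for large friction, and the argument gives no explicit lower bound for $\tau_0$.
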